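# Complexity and Tight Approximation Bounds for the Minimum Changeover Cost Arborescence Problem with a Fixed Cost Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Changeover Cost Arborescence problem the arcs of a rooted digraph on $n$ nodes are colored, and a matrix $D$ gives the cost of following an arc of one color by an arc of another. Galbiati, Gualandi, Traversi and Baumann proved that the problem is hard to approximate within about $n^{1/3}$ with three colors, bounded degrees and costs that grow with the instance. We determine its approximability, up to constant factors and assuming P≠NP, for every fixed non-negative rational matrix $D$ and every fixed bound $\Delta\ge3$ on the in and out degrees. Exactly five cases occur: the problem is polynomially solvable, is APX-complete, has best ratio $\Theta(\log n)$, has best ratio $\Theta(n)$, or admits no ratio at all. Simple conditions on $D$ decide the case. Moreover, for every nonzero matrix with zero diagonal, approximation within $n/73$ is NP-hard with two colors, positive optimum, and in and out degrees at most two, whereas digraphs of total degree at most three are solvable exactly in polynomial time. We also classify all fixed matrices on digraphs without parallel arcs when the degrees are unrestricted.

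*Keywords:* network optimization, changeover cost, reload cost model, computational complexity, approximation algorithms

## 1. Introduction

An instance of Minimum Changeover Cost Arborescence (MinCCA) consists of a digraph $G=(N,A)$ on $n$ nodes, a root $r$ from which all nodes are reachable, and a color $c(e)$ for each arc $e$, taken from a set $C$ of $k$ colors. Our digraphs have no loops or parallel arcs. A $k\times k$ matrix $D=(d_{ab})$ of non-negative rationals specifies the costs. By a *tree* we mean an out-tree of $G$ rooted at $r$, and by an *arborescence* a spanning tree. In a tree $T$, an arc leaving $r$ costs nothing. Any other arc $f$ costs $d_{c(e)c(f)}$, where $e$ is the arc of $T$ entering the tail of $f$. An arc of positive cost is *paid*. The changeover cost $d(T)$ is the total cost of the arcs of $T$, and $opt$ is its minimum over all arborescences. An algorithm has ratio $\alpha$ if it runs in polynomial time and returns an arborescence of cost at most $\alpha\cdot opt$, also when $opt=0$.

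Costs of this kind go back to Wirth and Steffan [21]. MinCCA was introduced by Galbiati, Gualandi and Maffioli [9] and developed by Galbiati, Gualandi, Traversi and Baumann [10]. The main theorem of [10] excludes a ratio $\alpha\sqrt[3]{n^{1-\varepsilon}}$, for some constant $\alpha>0$, with three colors and in and out degrees at most three. One cost in its proof grows with the instance. For two colors, [10] gives a logarithmic lower bound. Gözüpek, Shalom, Voloshin and Zaks [14] showed that the unrestricted problem is not approximable within any polynomial-time computable function. They also obtained hardness results and algorithms, including a tight approximation algorithm, for special cases with bounded costs, degrees or numbers of colors. Graphs of bounded width are treated in [12, 13], and [12] proves NP-hardness on undirected planar graphs with six colors, or with eight colors and degree four. Classifications by the pattern of permitted transitions are known for some related decision problems, on paths [20] and on kernels [11].

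Thus the problem as a whole is known to be inapproximable. In a given application, however, the carriers and the prices of the devices between them are fixed, and only the network varies. We therefore fix $D$, write MinCCA($D$) for the resulting problem, and ask which ratios can be achieved for each $D$.

To describe the answer, let $Z(a)=\{b\in C: d_{ab}=0\}$. Let $H$ be the digraph on $C$, with loops allowed, that has an arc $(a,b)$ whenever $b\in Z(a)$. Let $R$ be the set of colors on a cycle or loop of $H$, and let $F\supseteq R$ be the set of colors reachable from $R$. We call $D$ *ordered* if, for all $a,b\in F$,

- (O1) $b\in Z(a)$ implies $Z(b)\subseteq Z(a)$;
- (O2) one of $Z(a)$ and $Z(b)$ contains the other.

Table 1 divides the matrices into five types. Those of types 1 and 2 satisfy $Z(a)=F$ for all $a\in F$ and are ordered, so every matrix has exactly one type.

| Type | Condition on $D$ | Example | Approximability |
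|---|---|---|---|
| 1 | every column is constant | $\begin{pmatrix}0&1\\0&1\end{pmatrix}$ | polynomially solvable |
| 2 | not type 1, and $Z(a)=F$ for all $a\in F$ | $\begin{pmatrix}0&1\\0&2\end{pmatrix}$ | APX-complete |
| 3 | ordered, and $Z(a)=F$ for all $a\in R$ but not for all $a\in F$ | $\begin{pmatrix}0&0\\1&1\end{pmatrix}$ | best ratio $\Theta(\log n)$ |
| 4 | ordered, and $Z(a)\ne F$ for some $a\in R$ | $\begin{pmatrix}0&1\\0&0\end{pmatrix}$ | best ratio $\Theta(n)$ |
| 5 | not ordered | $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ | no ratio |

Table 1: MinCCA($D$) with in and out degrees at most a fixed $\Delta\ge3$, assuming P≠NP (Theorem 9).

Section 2 proves the lower bounds. It begins with a direct improvement of the main theorem of [10]: the factor becomes linear, which is best possible for fixed costs and positive optimum, while the number of colors and the degree bound both drop to two. Section 3 gives the matching algorithms. Section 4 assembles the classification and gives its counterpart for unrestricted degrees. Section 5 draws some conclusions.

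To our knowledge, neither the classifications nor the linear gaps have appeared before. Our account of [14] rests on its abstract and on the summary in [12], and individual special cases of our results may overlap with that work.

## 2. Complexity

Throughout, $d_{\max}$ and $d_{\min}$ are the largest and the smallest positive entry of a nonzero matrix $D$. Constants may depend on $D$ and on the degree bound. A walk of $G$ is *free* if its sequence of colors is a walk of $H$. We use three consequences of the definitions.

- (F1) If $a\in F$, then $Z(a)\subseteq F$.
- (F2) Each color of $F$ is the end of walks of $H$ of every length, lying in $F$.
- (F3) A walk of $H$ visits each color outside $R$ at most once. In particular, a walk ending outside $F$ has at most $k$ terms.

### 2.1. Linear lower bounds

Let $\varphi$ be a CNF formula with $m$ clauses of at most three literals, on variables $x_1,\dots,x_p$ that all occur. Let $u(\varphi)$ be the minimum number of clauses violated by an assignment. Håstad [16] proved the following.

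(G1) For every $\eta>0$ it is NP-hard to distinguish $u(\varphi)=0$ from $u(\varphi)\ge(1/8-\eta)m$, for formulas with exactly three literals per clause.

A *feeder* from a node $v$ to $t$ given nodes is built as follows. One arc goes from $v$ to the top of a new complete binary out-tree of height $h=\lceil\log_2t\rceil$. Then $t$ arcs, called *ports*, go from distinct leaves to the given nodes. The feeder has fewer than $4t$ new nodes, each of in-degree one. If $a\in F$, we may color its $h+2$ levels of arcs along a walk of $H$ in $F$ ending at $a$, by (F2). We call the result an *$a$-feeder*. Its ports have color $a$, and only its first arc can ever be paid.

We now construct a digraph $G_\varphi$. It has nodes $v_0=r,v_1,\dots,v_p$, an *occurrence node* for each occurrence of a literal, and a *clause node* for each clause. Its remaining parts are these.

- For each of the two literals of $x_i$, a path from $v_{i-1}$ to $v_i$, called its *branch*, runs through the occurrence nodes of that literal.
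- A *clause arc* goes from each occurrence node to the node of its clause.
- A feeder goes from $v_p$ to all occurrence nodes.

Chains of two-way choices are a standard device in reductions to disjoint path problems [5]. The point here is that the feeder becomes available only after all choices have been made.

The digraph has $O(m)$ nodes. Its in and out degrees are at most two, except that clause nodes may have in-degree three. A *spine* is a path from $r$ to $v_p$, and it consists of one branch for each variable. Every arborescence contains exactly one spine. Conversely, a spine together with any one entering arc for each node off the spine is an arborescence, because every cycle of $G_\varphi$ passes through $v_p$.

For the first theorem let $d_{aa}=d_{bb}=0<d_{ab}$, and let every clause have three literals. We make two changes to $G_\varphi$. First, replace the feeder by a path $v_p,s_1,\dots,s_{3m}$ with a port from $s_j$ to the $j$-th occurrence node. Second, replace each clause node by a directed triangle whose nodes receive one clause arc each. Color the branches $a$ and all other arcs $b$. The resulting digraph has $n=9m+p+1$ nodes, in and out degrees at most two, and no pair of opposite arcs. We claim that

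$$opt=d_{ab}\,(1+u(\varphi)). \tag{1}$$

Given an arborescence, declare false the literals whose branches form its spine. The arc $(v_p,s_1)$ costs $d_{ab}$. Every triangle is entered by a clause arc. If the clause is violated, the tail of that arc lies on the spine, so the arc costs $d_{ab}$.

Conversely, given an assignment, take the spine of its false literals, the path $v_p,s_1,\dots,s_{3m}$, and the ports to all occurrences of true literals. Enter each triangle once, from a true literal if possible, and follow two of its arcs. The paid arcs are $(v_p,s_1)$ and one arc for each violated clause. This proves (1).

**Theorem 1.** *Let $D$ be any nonzero matrix with zero diagonal, and let $d_{ab}>0$. It is NP-hard to distinguish instances of* MinCCA($D$) *with $opt=d_{ab}$ from instances with $opt>d_{ab}\,n/73$. This holds even if only the colors $a$ and $b$ occur and all in and out degrees are at most two.*

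*Proof.* Use (G1) with $\eta=0.001$. By repeating all clauses equally often we may assume $p+1\le m/100$, so that $n\le9.01m$. By (1), a satisfiable formula gives $opt=d_{ab}$. In the other case $opt>0.124\,m\,d_{ab}>d_{ab}\,n/73$. □

Costs on two colors with zero diagonal always satisfy the triangle inequality, so all the restrictions of [10, Theorem 1] are respected. The theorem also applies to the matrix of [10, Theorem 2], for which that paper gives a logarithmic bound.

The reduction from Minimum Ones in [10] can be given these restrictions as well. From an instance with $p$ variables form $\varphi$ by taking $(p+1)^2$ copies of each clause and the unit clauses $\bar x_i$, repeating literals to fill short clauses. If the instance is satisfiable with optimum $\omega\ge1$, then $u(\varphi)=\omega$. By the proof of (1), an arborescence of cost $\alpha\cdot opt$ either yields a satisfying assignment with at most $(2\alpha-1)\omega$ ones, or has $\alpha>p$. In the latter case the trivial solution of value $p$ used in [10] meets the same bound.

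The original digraph $G_\varphi$ handles all matrices of type 4.

**Theorem 2.** *If $D$ has type 4, there is $\delta>0$ such that it is NP-hard to distinguish $0<opt\le d_{\max}$ from $opt\ge\delta n$, on digraphs with in and out degrees at most three.*

*Proof.* Choose $a\in R$ and $b\in F\setminus Z(a)$. By (F2) there is $a'\in F$ with $b\in Z(a')$. Applying (O1) along a cycle through $a$ gives $d_{aa}=0$. In $G_\varphi$, color the branches $a$ and the clause arcs $b$, and use an $a'$-feeder.

The first arc of the feeder has the same cost $\kappa$ in all arborescences. We have $\kappa>0$, since otherwise (O1), applied along the feeder, would give $Z(a')\subseteq Z(a)$. A clause arc leaving the spine costs $d_{ab}$. If all occurrence nodes off the spine are entered by ports, no further arc is paid. Reading the literals on the spine as false, we obtain $opt=\kappa+d_{ab}\,u(\varphi)$. Since $n=O(m)$, the theorem follows from (G1). □

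### 2.2. Matrices with a non-constant column

We next use the APX-complete problem Maximum Cut [1, 18]. Given a graph without isolated vertices, let $\varphi$ have the clauses $x_i\vee x_j$ and $\bar x_i\vee\bar x_j$ for each edge $ij$. The number of clauses violated by an assignment is the number of uncut edges. The digraph $G_\varphi$ has in and out degrees at most two. It has $2m$ occurrence nodes, and every spine contains exactly $m$ of them.

Suppose that $g=d_{ab}-d_{a'b}>0$ for some colors $a,a',b$. Subdivide every arc of every branch by a new node. The two arcs entering an occurrence node will receive the colors $a$ and $a'$, in an order fixed below. All other arcs receive color $b$.

In an arborescence $T$, call an occurrence node *good* if it is entered by color $a'$, and *bad* otherwise. Only three kinds of cost depend on $T$: that of the arc entering an occurrence node, that of the forced arc from an occurrence node to the next subdividing node, and that of the arc entering a clause node. Let $\gamma(T)$ be the number of good nodes, let $\beta(T)$ be the number of clause nodes with a bad parent, and put $\mu=d_{ba'}+d_{a'b}-d_{ba}-d_{ab}$. Then

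$$d(T)=K+\mu\,(\gamma(T)-m)+g\,\beta(T), \tag{2}$$

where $K$ does not depend on $T$.

**Theorem 3.** *If some column of $D$ is not constant, then* MinCCA($D$) *is APX-hard on digraphs with in and out degrees at most two.*

*Proof.* We complete the coloring according to the sign of $\mu$.

If $\mu\le0$, color the ports $a'$ and put $\theta=g$. The occurrence nodes on the spine are bad, and we read their literals as false. Since $\gamma(T)\le m$, the middle term of (2) is non-negative. Each violated clause contributes one to $\beta(T)$.

If $\mu>0$, color the ports $a$ and put $\theta=\min\{\mu,g\}$. The occurrence nodes on the spine are good, and we read their literals as true. Now $\gamma(T)-m$ counts the good nodes off the spine. The parent of a violated clause node is bad, or is a good node off the spine, and different clause nodes have different parents.

In both cases, if the assignment read from $T$ violates $t$ clauses, then $d(T)\ge K+\theta t$. Every assignment has an arborescence attaining equality. In the first case, make all occurrence nodes off the spine good. In the second, make them all bad, except for one node in each violated clause if $\mu<g$. Then give each clause node a good parent whenever there is one.

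Hence $opt=K+\theta u(\varphi)$, and $T$ yields a cut within $(d(T)-opt)/\theta$ of the maximum. Moreover $opt\le d_{\max}n=O(m)$, while the maximum cut has at least $m/4$ edges. This is an L-reduction. □

### 2.3. Matrices that are not ordered

Feige [6] showed that, for some constant $\varepsilon_0>0$, it is NP-hard to distinguish $u(\varphi)=0$ from $u(\varphi)\ge\varepsilon_0m$ when each clause has three distinct variables and each variable occurs five times. Replace the occurrences of each variable by new variables $y_1,\dots,y_5$, and add the clauses $\bar y_j\vee y_{j+1}$ cyclically. This preserves satisfiability and multiplies the number of clauses by four. If an assignment violates $t$ clauses of the new formula, giving each old variable the value of its first copy violates at most $5t$ old clauses. We obtain the following standard form of the gap.

(G2) For some $\varepsilon_1>0$ it is NP-hard to distinguish $u(\varphi)=0$ from $u(\varphi)\ge\varepsilon_1m$, for formulas in which each variable occurs at most three times, each literal occurs at most twice, and no clause repeats a variable.

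Given such a formula, create a root and a node for each clause. The construction continues according to which condition fails.

*Suppose (O2) fails.* There are $a,a'\in F$, $b\in Z(a)\setminus Z(a')$ and $b'\in Z(a')\setminus Z(a)$. Create a node for each variable, and join the root to these nodes by an $a$-feeder and by an $a'$-feeder. Join a variable by an arc of color $b$ to each clause containing it positively, and by an arc of color $b'$ to each clause containing it negatively. In an arborescence, call the literal $x$ *active* if the node of $x$ is entered by color $a$, and call $\bar x$ active otherwise.

*Suppose (O1) fails.* There are $a\in F$, $b\in Z(a)$ and $b'\in Z(b)\setminus Z(a)$. Create a node for each literal, and join the root to these nodes by an $a$-feeder. As in [10], join complementary literals by two opposite arcs, here both of color $b$. Join each literal to its clauses by arcs of color $b'$. In an arborescence, call a literal *active* if it is entered from its complement.

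**Theorem 4.** *If $D$ has type 5, there is $\delta>0$ such that it is NP-hard to distinguish $opt=0$ from $opt\ge\delta n$, on digraphs with in and out degrees at most three.*

*Proof.* Both digraphs have $O(m)$ nodes and satisfy the degree bound. In any arborescence, no two complementary literals are active, and an arc entering a clause node is unpaid exactly when its literal is active. Therefore $opt\ge d_{\min}u(\varphi)$.

Conversely, the true literals of any assignment can be made active without paying for any arc, since the feeders start at the root. Therefore $opt\le d_{\max}u(\varphi)$. The theorem follows from (G2). □

Adding the clauses $z$ and $\bar z$ on a new variable shows that it is also NP-hard to distinguish $0<opt\le d_{\max}$ from $opt=\Omega(n)$.

### 2.4. A logarithmic lower bound

For some constant $c_0>0$, it is NP-hard to approximate Minimum Set Cover within $c_0\log\sigma$, where $\sigma$ is the size of the instance [3, 19].

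Let $D$ have type 3. Choose $a\in F$ with $Z(a)\neq F$, so that $a\notin R$, and choose $b\in R$. Then $d_{bb}=d_{ba}=0$. Also $d_{ab}>0$, since otherwise $a$ would lie on a cycle of $H$.

For each set $S_j$ of the instance create a path that starts at a node $s_j$ and then visits one node $s_{j,e}$ for each $e\in S_j$. For each element $e$ create a directed cycle with one node $y_{j,e}$ for each $S_j\ni e$; this is a single node if only one set contains $e$. Add all arcs $(s_{j,e},y_{j,e})$. Color all these arcs $b$. Finally, join a new root to all nodes of the paths by an $a$-feeder.

**Theorem 5.** *If $D$ has type 3, there is $\delta>0$ such that approximating* MinCCA($D$) *within $\delta\log n$ is NP-hard, on digraphs with in and out degrees at most two.*

*Proof.* Given a cover, enter each node $s_j$ by its port. If $S_j$ is in the cover, follow its path, paying $d_{ab}$ for the first arc only. Enter the nodes of the other paths by their ports. Enter each element cycle once, from the path of a chosen set, and follow the cycle. The cost is $d_{ab}$ times the size of the cover.

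Conversely, an arborescence $T$ enters the cycle of an element $e$ by some arc $(s_{j,e},y_{j,e})$. Go backwards in $T$ from this arc until a port is met. The arc following that port costs $d_{ab}$, and its tail is on the path of $S_j$. Thus the sets whose paths contain the tail of such an arc form a cover of size at most $d(T)/d_{ab}$. The reduction preserves ratios, and $n=O(\sigma)$. □

## 3. Algorithms and Bounds

### 3.1. Combinatorial bounds

Define
$$\rho(D)=\max_{a,a',b\in C}\frac{d_{ab}}{d_{a'b}},$$
where $0/0=1$ and $x/0=\infty$ for $x>0$.

The combinatorial heuristic of [10] gives each arc $e$ a weight $p_e$. This is zero if $e$ leaves the root, and otherwise is the least value of $d_{c(f)c(e)}$ over the arcs $f$ entering the tail of $e$. The heuristic returns an arborescence of minimum weight, which is found in polynomial time [4].

**Proposition 1.** *If $\rho(D)<\infty$, this heuristic has ratio $\rho(D)$ on all digraphs. In particular it is exact for type 1.*

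*Proof.* In every arborescence containing $e$, the cost of $e$ lies between $p_e$ and $\rho(D)p_e$. □

When the degrees are bounded, colors outside $F$ cannot be used often without paying.

**Lemma 1.** *If the out-degrees are at most $\Delta\ge2$, an arborescence with $q$ paid arcs has at most $(q+\Delta)\Delta^k$ arcs whose color is outside $F$.*

*Proof.* Every arc $e$ of the arborescence ends a free path of it whose first arc is paid or leaves the root. There are at most $q+\Delta$ such first arcs. If $c(e)\notin F$, the path has at most $k$ arcs, by (F3). Each first arc starts at most $1+\Delta+\dots+\Delta^{k-1}\le\Delta^k$ such paths. □

### 3.2. Greedy algorithm

Let $T_0$ be a tree with node set $U$, and let $E$ be a set of arcs from $U$ to $N\setminus U$. We wish to extend $T_0$ so that, among the new arcs, only arcs of $E$ are paid. Write $Z(e)$ for $Z(c(e))$. The following algorithm adapts the greedy construction of time-respecting arborescences; see [17].

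**Algorithm 1** Greedy extension of $T_0$ through $E$.

1. Set $T:=T_0$.
2. Call an arc $e=(v,w)$ with $v\in T$ and $w\notin T$ a *candidate* if $e\in E$, or if $v\notin U$ and $c(e)\in Z(t_v)$, where $t_v$ is the arc of $T$ entering $v$.
3. While there is a candidate, add to $T$ one for which $|Z(e)|$ is largest.
4. Return $T$.

A walk is *admissible* if it is free, starts with an arc of $E$, and does not return to $U$. An arc is admissible if it ends an admissible walk.

**Lemma 2.** *Suppose that*

*(a) every node outside $U$ is entered by an admissible arc;*

*(b) $Z(f)\subseteq Z(e)$ whenever $f$ follows $e$ on an admissible walk;*

*(c) the sets $Z(e)$ and $Z(f)$ are comparable whenever $e$ and $f$ are admissible arcs with the same head.*

*Then Algorithm 1 returns an arborescence whose paid arcs all lie in $T_0\cup E$. Conditions (b) and (c) hold if $D$ is ordered and all arcs of $E$ have colors in $F$.*

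*Proof.* The last sentence follows from (F1), (O1) and (O2). Added arcs outside $E$ are unpaid by construction, so we only have to show that the output is spanning.

All candidates are admissible. By (b), any new candidate $f$ created by adding $e$ has $|Z(f)|\le|Z(e)|$. Hence $|Z(e)|$ never increases along the sequence of added arcs.

We prove, by induction on the length of an admissible walk with last arc $e=(v,w)$, that $w$ is added and $Z(t_w)\supseteq Z(e)$. By (c), it suffices to show that $w$ is added with $|Z(t_w)|\ge|Z(e)|$.

If $e$ is the first arc, it is a candidate until $w$ is added, and the claim follows. Otherwise let $e'$ precede $e$. By induction, $v$ is added and $Z(t_v)\supseteq Z(e')\ni c(e)$. If $w$ is added before $v$, then
$$|Z(t_w)|\ge|Z(t_v)|\ge|Z(e')|\ge|Z(e)|.$$
If not, $e$ is a candidate from the addition of $v$ until that of $w$, and the claim follows again. By (a), all nodes are added. □

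**Theorem 6.** *Let $D$ be ordered and let the out-degrees be at most a fixed $\Delta\ge2$. An arborescence of cost zero can be found in polynomial time if one exists. The problem is approximable within $O(n)$, and within a constant if $D$ has type 2.*

*Proof.* The number of trees $T_0$ of depth at most $k$ is bounded in terms of $k$ and $\Delta$. For each of them, let $E$ consist of the arcs from $U$ to $N\setminus U$ that have a color in $F$ and would be unpaid if added to $T_0$. Run Algorithm 1 and test whether the output is an arborescence of cost zero.

Suppose that an arborescence $T^*$ has cost zero, and let $T_0$ be its part of depth at most $k$. An arc of $T^*$ leaving $U$ ends a free path of $k+1$ arcs. By (F3) its color is in $F$, so it belongs to $E$. The paths of $T^*$ then establish (a), and Lemma 2 shows that this run succeeds.

If no run succeeds, an optimal arborescence has $q$ paid arcs, where $1\le q\le opt/d_{\min}$. Every arborescence then has ratio at most $n\,d_{\max}/d_{\min}$.

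For type 2, compute instead an arborescence $T$ with the fewest arcs colored outside $F$ [4]. Each paid arc of $T$ is such an arc or immediately follows one. Lemma 1 gives
$$d(T)\le d_{\max}(\Delta+1)(q+\Delta)\Delta^k=O(opt).\qquad\square$$

### 3.3. A logarithmic approximation

For type 3 we first cover the nodes by free walks from a small set, and then connect that set to the root. This plan is familiar from connected domination [15]. Our connection step is a directed Steiner problem in which every node is close to a terminal. A logarithmic bound is known for the related quasi-bipartite case [8], but applying a logarithmic approximation after the covering step would lose a second logarithm. The next lemma avoids this loss. It uses the device of keeping one node from each cycle, as in Frieze, Galbiati and Maffioli [7].

Given non-negative arc lengths $\ell$, call a set of nodes *dense* if every node of $G$ can be reached from it by a path of length at most $k$.

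**Lemma 3.** *Given a dense set $S\ni r$, one can find in polynomial time a tree $T_0$ containing $S$ such that*
$$\ell(T_0)\le(1+\log_2n)\,\ell(Q)+4k|S|$$
*for every tree $Q$ with a dense node set.*

*Proof.* We maintain a set $B$ of arcs and a set $X\subseteq S\setminus\{r\}$ such that every node of $S$ is reachable in $B$ from $X\cup\{r\}$. Initially $B=\emptyset$ and $X=S\setminus\{r\}$. While $X\ne\emptyset$ we perform the following phase.

For each node $v$ choose $s(v)\in S$ from which $v$ is at distance at most $k$. Choose also $x\in X\cup\{r\}$ from which $s(v)$ is reachable in $B$, and put $v$ in the class $N_x$. For $v\in X\cup\{r\}$ take $s(v)=x=v$. The classes partition $N$, and $x\in N_x$.

For each $x\in X$ compute a shortest path $P_x$ from $N\setminus N_x$ to $x$. It exists because $r\notin N_x$. To bound its length, consider a path of $Q$ from $r$, followed by a path of length at most $k$ ending at $x$. After the last node of this walk outside $N_x$, all arcs have their heads in $N_x$. Hence $\ell(P_x)$ is at most $k$ plus the total length of the arcs of $Q$ with head in $N_x$. Since the classes are disjoint,
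$$\sum_{x\in X}\ell(P_x)\le\ell(Q)+k|X|.$$

If $P_x$ starts at $v\in N_y$, put $\pi(x)=y$, so that $\pi(x)\ne x$. Add to $B$ the path $P_x$ and a path of length at most $k$ from $s(v)$ to $v$. Now $x$ is reachable in $B$ from $\pi(x)$. The phase adds length at most $\ell(Q)+2k|X|$.

Iterating $\pi$ from any node of $X$ leads to $r$ or to a cycle of $\pi$ with at least two nodes. Replace $X$ by a set with one node from each such cycle. This preserves the invariant and at least halves $|X|$.

There are at most $1+\log_2n$ phases, and the sizes of $X$ sum to at most $2|S|$. At the end, $B$ contains the required tree. □

**Theorem 7.** *If $D$ has type 3 and the out-degrees are at most a fixed $\Delta\ge2$, then* MinCCA($D$) *is approximable within $O(\log n)$.*

*Proof.* By Theorem 6 we may assume that an optimal arborescence $T^*$ has $q\ge1$ paid arcs. Put $\ell(e)=0$ if $c(e)\in R$, and $\ell(e)=1$ otherwise. By (F3), every free walk has length at most $k$.

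Say that a node $s$ *covers* $v$ if $s=v$ or if there is a free walk from $s$ to $v$ with all colors in $F$. This relation is computed by a search over pairs of consecutive arcs. A set that covers all nodes is dense.

Let $S^*$ consist of $r$ and the heads of those arcs of $T^*$ that are paid or colored outside $F$. By Lemma 1, $|S^*|=O(q)$. Each node is covered by the last node of $S^*$ on its path from the root in $T^*$.

Let $Q$ be the union of the paths of $T^*$ from $r$ to $S^*$. Its node set is dense. For $s\in S^*\setminus\{r\}$, the path to $s$ from its nearest proper ancestor in $S^*$ is a possibly empty free path followed by one arc. These paths make up $Q$, so $\ell(Q)\le(k+1)|S^*|=O(q)$.

The algorithm has three steps.

1. Use the greedy set cover algorithm, which has ratio $1+\ln n$ [2], to find a set covering all nodes, and add $r$. The resulting set $S$ has size $O(q\log n)$.
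2. Use Lemma 3 to find a tree $T_0$ containing $S$. Then $\ell(T_0)=O(q\log n)$. Let $U$ be its node set.
3. Run Algorithm 1, with $E$ the set of all arcs from $U$ to $N\setminus U$ whose color is in $F$.

Each node outside $U$ is reached by a covering walk from $S\subseteq U$. The part of this walk starting at its last node in $U$ is admissible. By Lemma 2, the output $T$ is an arborescence whose paid arcs lie in $T_0\cup E$.

Let $f$ be a paid arc of $T$. Its tail lies in $U\setminus\{r\}$, so the arc $e$ preceding it belongs to $T_0$. Since $D$ has type 3, we have $c(e)\notin R$ or $c(f)\notin F$. In the first case $\ell(e)=1$. In the second, $f\notin E$, so $f\in T_0$ and $\ell(f)=1$. Thus $T$ has at most $(\Delta+1)\ell(T_0)=O(q\log n)$ paid arcs, whereas $opt\ge q\,d_{\min}$. □

### 3.4. Digraphs of small degree

The degree bound in Theorem 1 cannot be lowered unless P=NP.

**Theorem 8.** MinCCA *is solvable in polynomial time, even with $D$ part of the input, if every node has in-degree at most one or out-degree at most one. In particular, this holds if every node is incident with at most three arcs.*

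*Proof.* Delete the arcs entering $r$. Call an arc *inner* if its tail has in-degree at least two, and *outer* otherwise. An outer arc has the same cost in all arborescences containing it. An inner arc is the only arc leaving its tail.

Call the weak components of the spanning subgraph of inner arcs *blocks*. There are two kinds. An *open* block is an in-tree directed towards one node, its *exit*. In a *closed* block every node has an outgoing inner arc, and these arcs form exactly one cycle. Every outer arc starts at an exit, and $\{r\}$ is an open block.

A *selection* in a block other than $\{r\}$ chooses one entering arc for each of its nodes. In a closed block we require that it omit an arc of the cycle. The total cost of the chosen arcs depends only on the selection. In an open block, follow the chosen arcs backwards from the exit, and call the first outer arc met the *link* of the selection.

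Take a selection in each block. Going backwards from any non-root node, we meet an outer arc, arrive at an exit, and from then on pass from exit to exit through links. Hence the selections form an arborescence exactly when their links form an arborescence on the contracted open blocks.

For an outer arc $e$ with head in an open block, let $w_e$ be the least cost of a selection with link $e$. This condition fixes $e$ and the inner arcs from its head to the exit. The cost is a sum of terms, each depending on the choice at one node or on the choices at the two ends of an inner arc. Thus $w_e$ is computed by dynamic programming on the in-tree. In a closed block, try each arc of the cycle as an omitted arc and use the same dynamic program.

It remains to take a cheapest selection in each closed block, and an arborescence on the open blocks of minimum weight with respect to $w$ [4]. □

## 4. Classification

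### 4.1. Bounded degrees

We can now prove the main result.

**Theorem 9.** *Fix a non-negative rational matrix $D$ and an integer $\Delta\ge3$. Consider* MinCCA($D$) *on digraphs with in and out degrees at most $\Delta$. There is $\delta>0$ such that the following holds.*

1. *For type 1, the problem is solvable in polynomial time.*
2. *For type 2, it is APX-complete.*
3. *For type 3, it is approximable within $O(\log n)$ and NP-hard to approximate within $\delta\log n$.*
4. *For type 4, it is approximable within $O(n)$ and NP-hard to approximate within $\delta n$.*
5. *For type 5, it is NP-hard to distinguish $opt=0$ from $opt\ge\delta n$, so no ratio is achievable unless P=NP.*

*Proof.* Item 1 is Proposition 1. Item 2 follows from Theorems 3 and 6, item 3 from Theorems 5 and 7, and item 4 from Theorems 2 and 6. Item 5 is Theorem 4. □

If the diagonal is zero, then $R=F=C$. A nonzero matrix of this kind has type 4 if the relation $d_{ab}=0$ is a total preorder on the colors, and type 5 otherwise.

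### 4.2. Unrestricted degrees

Without a degree bound the logarithmic case disappears, and the colors outside $F$ become relevant. Call $D$ *strongly ordered* if (O1) holds for all $a,b\in C$, and (O2) holds for all $a,b\in C$ such that column $a$ contains a zero. If $\rho(D)<\infty$, all sets $Z(a)$ coincide, so $D$ is strongly ordered.

**Theorem 10.** *Fix $D$, put $\rho=\rho(D)$, and consider* MinCCA($D$) *on all digraphs without parallel arcs. For every sufficiently small $\varepsilon>0$ the following holds.*

1. *If $\rho=1$, the problem is solvable in polynomial time.*
2. *If $1<\rho<\infty$, it is approximable within $\rho$ and NP-hard to approximate within $1+(\rho-1)/8-\varepsilon$.*
3. *If $\rho=\infty$ and $D$ is strongly ordered, it is approximable within $O(n)$ and NP-hard to approximate within $n^{1-\varepsilon}$.*
4. *If $D$ is not strongly ordered, it is NP-hard to distinguish $opt=0$ from $opt\ge\delta n$, for some $\delta>0$.*

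*Proof.* Proposition 1 gives the algorithms in items 1 and 2. For item 3, run Algorithm 1 with $T_0=\{r\}$ and with $E$ the set of all arcs leaving $r$. Condition (a) of Lemma 2 holds if $opt=0$, and (b) follows from (O1). Of two distinct admissible arcs with the same head, at least one does not leave the root. The column of its color contains a zero, so (c) holds. Thus we find an arborescence of cost zero if there is one. Otherwise every arborescence has ratio $O(n)$.

For the lower bounds in items 2 and 3, choose $a,a',b$ with $d_{ab}/d_{a'b}=\rho$, and take $\varphi$ from (G1). In $G_\varphi$, color the branches $a$, all arcs of the feeder $a'$, and the clause arcs $b$. Replace each clause node by $L$ copies with the same in-neighbors. In every arborescence, the arcs not entering clause nodes cost at most $\lambda m$ in total, for a constant $\lambda$ independent of $L$.

Read the literals on the spine as false. If $\varphi$ is satisfiable, entering the other occurrence nodes by ports gives
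$$opt\le Lm\,d_{a'b}+\lambda m.$$
In the other case of (G1),
$$opt\ge Lm\bigl(d_{a'b}+(1/8-\eta)(d_{ab}-d_{a'b})\bigr).$$
If $\rho<\infty$, a small constant $\eta$ and a large constant $L$ give item 2. If $\rho=\infty$, then $d_{a'b}=0$ and the gap is $\Omega(L)$. Take $L=m^t$ with $t=\lceil1/\varepsilon\rceil$. Then $n=O(m^{t+1})$, so $n^{1-\varepsilon}=O(m^{t-\varepsilon})=o(L)$. This gives item 3.

For item 4, use the constructions of Section 2.3, where membership in $F$ was needed only to build the feeders. If (O1) fails, let the ports of color $a$ leave the root directly. If (O2) fails for $a,a'$ with $d_{a''a}=0$, let the ports of color $a'$ leave the root. Let those of color $a$ leave one new node, entered from the root by an arc of color $a''$. None of these arcs is ever paid, so the proof of Theorem 4 applies without its degree bound. □

## 5. Conclusions

For every fixed cost matrix and every fixed degree bound of at least three, we have determined the best approximation ratio for MinCCA up to a constant factor, assuming P≠NP. In the usual model, where keeping the same color is free, any single positive cost already makes the problem hard to approximate within $n/73$. On instances with positive optimum, no polynomial algorithm then improves on the guarantee of an arbitrary arborescence by more than a constant factor.

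Our proofs for general matrices of types 4 and 5 use nodes of in-degree three, so the classification for $\Delta=2$ remains incomplete. We also leave open the corresponding classifications for acyclic, planar and undirected graphs, and the exact constant in item 2 of Theorem 10.
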